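# A Short Proof of the Limit Theorem for Dynamic Concern for Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanzani (2025) studies a myopic Bayesian agent whose distrust of their own models responds to the average log-likelihood ratio. His main theorem concerns play that settles on an action whose consequences no model gets right. That action must be an expected utility, maxmin, or robust control best reply, according to whether distrust is asymptotically smaller than the statistic, asymptotically larger, or proportional to it. I give a short, self-contained proof under the original assumptions: finitely many actions, compact outcomes, regular densities, and a compact set of alternatives that contains the truth. One variational identity handles both beliefs and preferences, and no stochastic approximation is needed. The argument also proves his payoff guarantees. It proves his theorem on limit frequencies provided that each action may have its own supporting belief, and an example shows that this proviso cannot be dropped.

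## 1 Introduction

An agent who learns with simplified models has two things to infer from the data: which model fits best, and how far even that model can be trusted. A central bank, for instance, may estimate a Phillips curve and also grow cautious when the curve keeps missing.

Lanzani (2025) models both inferences. Beliefs follow Bayes rule, and actions are ranked by an average of robust control evaluations whose caution depends on past fit. His main result, Theorem 2, shows that three familiar decision criteria emerge in the long run.[^1] Under lenient, demanding, and proportional adjustment of caution, a limit action that the models fail to explain is respectively a Berk–Nash, a maxmin, and a robust equilibrium.

The original proof treats the three cases separately, after a series of lemmas on robust evaluations and on integrals against varying empirical measures. The first case uses Berk's theorem. The third is deduced from a theorem on action frequencies, which is proved by approximating play with a differential inclusion and applying the Arzelà–Ascoli, Banach–Alaoglu, and Mazur theorems.

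I prove the three cases at once, with unchanged hypotheses and conclusions. The proof is built on the soft minimum

$$M_\lambda(f,\rho)=-\frac1\lambda\log\int e^{-\lambda f}\,d\rho ,$$

which moves continuously from the mean of $f$ to its minimum as $\lambda$ goes from $0$ to $\infty$. It is used twice.

- With $f$ the payoff and $\rho$ a model, it is the robust control evaluation. The three criteria therefore form one continuous family indexed by $[0,\infty]$.
- With $f$ the average log loss, $\rho$ the prior, and $\lambda$ the date, it bounds the posterior expected loss. Posterior concentration therefore follows from the same limit at $\infty$.

The inequality $\log x\le x-1$ disposes of the unstructured alternatives in the likelihood ratio. It then only remains to take limits in the agent's best-reply inequality. The complete proof is Appendix A.1, whose only probabilistic input is the strong law for bounded martingale differences.

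The argument gives two further results under the same assumptions. The first is Lanzani's Theorem 1 on payoffs, with an explicit safety constant. The second is his Theorem 3 on limit frequencies, with one correction: different actions may need different supporting beliefs. The statement with a single belief is false in general.

[^1]: Theorem and definition numbers refer to the author's manuscript of Lanzani (2025), which I have not compared with the typeset article. Theorems 1–3 below keep his numbers.

### 1.1 Related Literature

**Concern for Misspecification** The model, the equilibrium notions, and the substance of Theorems 1–3 are due to Lanzani (2025), and I know of no other proof of these theorems. I also borrow his reduction of average payoffs to action frequencies, and Example 1 adapts his betting problem. The criterion comes from Hansen and Sargent (2001) and Cerreia-Vioglio et al. (2024).

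**Misspecified Learning** Posterior concentration on entropy minimizers goes back to Berk (1966), and Esponda and Pouzo (2016) extend it to endogenous data. The closest methodological precedent is Esponda, Pouzo, and Yamamoto (2021). They combine a uniform law of large numbers with a splitting of the parameter space to describe beliefs, and then study frequencies through differential inclusions. I keep the uniform law, replace the splitting by one inequality, and omit the inclusions. They also distinguish equilibria with one belief from those with one belief per action, following Fudenberg and Levine (1993). Taking limits of best replies along subsequences is standard, and Esponda and Pouzo (2025) obtain related restrictions on all actions played infinitely often. The cycle in Proposition 2 is of the kind found by Nyarko (1991).

**Variational Formulas** Lemma 1 combines the Gibbs, or Donsker–Varadhan, formula (Dupuis and Ellis, 2011, Proposition 1.4.2) with the classical limits of power means. Zellner (1988) reads Bayes rule as the solution of this variational problem, and Zhang (2006) uses that reading to study posterior convergence. None of these tools is new. The simplification comes from letting one lemma serve both beliefs and preferences.

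## 2 Decision Criterion

### 2.1 Static Evaluation

The action set $A$ is finite, the outcome space $Y$ is compact metric, and $u:A\times Y\to\mathbb R$ is continuous. Action $a$ generates outcomes according to $p_a^*\in\Delta(Y)$, whose support is denoted $Y_a$. Sets of probability measures carry the weak topology.

The agent has a prior $\mu$ whose support is the set $Q\subseteq\Delta(Y)^A$ of *structured models*. Being a support, $Q$ is compact, and hence so is $\Delta(Q)$. The agent tests $Q$ against a set $N(Q)\subseteq\Delta(Y)^A$ of *unstructured models*. Write $\tilde p_a=dp_a/dp_a^*$. Lanzani's two assumptions are maintained throughout.

**Assumption 1.** There is $b>0$ such that, for each $a$: (i) every $q\in Q$ has a continuous density $\tilde q_a$ with $\tilde q_a\ge b$, $p_a^*$-a.s.; (ii) $q\mapsto\tilde q_a(y)$ is continuous on $Q$ for $p_a^*$-almost every $y$.

**Assumption 2.** (i) $N(Q)$ contains $Q$ and $p^*$. (ii) For each $a$, the densities $\{\tilde p_a:p\in N(Q)\}$ form a compact subset of $C(Y)$ in the supremum norm.

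Let $R(\cdot\|\cdot)$ denote relative entropy. Given a belief $\nu\in\Delta(Q)$ and a concern $\lambda\in(0,\infty)$, action $a$ is worth

$$V(a,\nu,\lambda)=\int_Q\min_{p_a\in\Delta(Y)}\Big(\mathbb E_{p_a}[u(a,y)]+\frac{R(p_a\|q_a)}{\lambda}\Big)\,d\nu(q).\tag{1}$$

At the endpoints, set

$$V(a,\nu,0)=\int_Q\mathbb E_{q_a}[u(a,y)]\,d\nu(q),\qquad V(a,\nu,\infty)=\min_{y\in Y_a}u(a,y).$$

For $\lambda\in[0,\infty]$, let $BR^\lambda(\nu)=\operatorname{argmax}_a V(a,\nu,\lambda)$. In particular, $BR^0$ is the subjective expected utility best reply.

For $\alpha\in\Delta(A)$, define

$$r_a(q)=R(p_a^*\|q_a),\qquad K_\alpha=\sum_a\alpha(a)\,r_a,\qquad \kappa(\alpha)=\min_Q K_\alpha,\qquad Q(\alpha)=\operatorname*{argmin}_Q K_\alpha .$$

An action is identified with the point mass on it.

### 2.2 Updating

A history is $h_t=(a_\tau,y_\tau)_{\tau\le t}$, and $\alpha_t\in\Delta(A)$ is its empirical action frequency. The posterior $\mu_t$ has density proportional to $\prod_{\tau\le t}\tilde q_{a_\tau}(y_\tau)$ with respect to $\mu$. Fit is measured by the average log-likelihood ratio

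$$\ell_t=\frac{LLR(h_t,Q)}{t}=\frac1t\log\frac{\sup_{p\in N(Q)}\prod_{\tau\le t}\tilde p_{a_\tau}(y_\tau)}{\sup_{q\in Q}\prod_{\tau\le t}\tilde q_{a_\tau}(y_\tau)} .$$

A *rule* $\Lambda$ assigns a concern $\Lambda(h_t)\in[0,\infty)$ to each history. With the convention $0/0=0$, it is

- *lenient* if $\Lambda(h_t)/\ell_t\to0$ along every sequence of histories;
- *demanding* if $\ell_t/\Lambda(h_t)\to0$ along every sequence of histories;
- *$c$-proportional*, for $c>0$, if $\Lambda(h_t)=\ell_t/c$ for all $t\ge1$.

A policy $\Pi$ measurably selects $a_{t+1}=\Pi(h_t)$. Together with $p^*$, it induces a law $\mathbb P_\Pi$ on paths. It is *$\Lambda$-optimal* if $\Pi(h_t)\in BR^{\Lambda(h_t)}(\mu_t)$ at every history.

## 3 Long-run Payoffs and Actions

All three theorems follow from one description of the limit points of play.

**Proposition 1.** *Let $\Pi$ be $\Lambda$-optimal. On $\mathbb P_\Pi$-almost every path, the following holds for every infinite set of dates $T$ along which $\alpha_t$ converges to some $\alpha$.*

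1. *$\ell_t\to\kappa(\alpha)$ along $T$.*
2. *If $a_{t+1}=a$ for all $t\in T$ and $\Lambda(h_t)\to\lambda\in[0,\infty]$ along $T$, then $a\in BR^\lambda(\nu)$ for some $\nu$ with $\operatorname{supp}\nu\subseteq Q(\alpha)$.*

### 3.1 Payoff Guarantees

Fix $(u,A,Y)$, $\mu$, and $N(Q)$, and call $p^*$ *admissible* if Assumptions 1 and 2 hold. Write

$$\bar u_a=\mathbb E_{p_a^*}[u(a,y)],\qquad m=\max_a\min_y u(a,y),\qquad U=\liminf_{t\to\infty}\frac1t\sum_{\tau\le t}u(a_\tau,y_\tau).$$

Let $SCE_\varepsilon(p^*)$ be the set of actions $a$ for which some belief $\nu$ on $\{q\in Q:r_a(q)\le\varepsilon\}$ satisfies $V(a,\nu,0)+\varepsilon\ge\max_{a'}V(a',\nu,0)$. Let $G_\varepsilon(p^*)$ be the least value of $\bar u_a$ on this set.

**Definition 1.** A rule $\Lambda$ is *$\varepsilon$-safe* if $U\ge m-\varepsilon$ almost surely, for every admissible $p^*$ and every $\Lambda$-optimal policy. It is *$\varepsilon$-self-confirming under correct specification* if there is $\delta>0$ such that $U\ge G_\varepsilon(p^*)-\varepsilon$ almost surely, for every admissible $p^*$ with $\min_q\max_a r_a(q)<\delta$ and every $\Lambda$-optimal policy.

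**Theorem 1.**

1. *For every $\varepsilon>0$ and $c>0$, the $c$-proportional rule is $\varepsilon$-self-confirming under correct specification. It is $\varepsilon$-safe if $c\le\varepsilon/|A|$.*
2. *There is a problem in which no lenient rule is $\frac1{20}$-safe and no demanding rule is $\frac1{20}$-self-confirming under correct specification.*

The original statement asserts that a suitable $c$ exists. Part 1 gives one that depends only on $\varepsilon$ and the number of actions. The reason is that the truth is one of the distortions considered in (1), and the proportional rule caps its penalty.

### 3.2 Limit Actions

**Definition 2.** An action $a^*$ is

1. a *Berk–Nash equilibrium* if $a^*\in BR^0(\nu)$ for some $\nu$ with $\operatorname{supp}\nu\subseteq Q(a^*)$;
2. a *maxmin equilibrium* if it maximizes $\inf_{p\in C}\mathbb E_{p_a}[u(a,y)]$ over $a$, where $C=\{p\in\Delta(Y)^A:\exists q\in Q,\ \forall a,\ p_a\ll q_a\}$;
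3. a *$c$-robust equilibrium* if $a^*\in BR^{\kappa(a^*)/c}(\nu)$ for some $\nu$ with $\operatorname{supp}\nu\subseteq Q(a^*)$.

An action $a^*$ is a *$\Lambda$-limit action* if, under some $\Lambda$-optimal policy, there is positive probability that $a_t=a^*$ for all large $t$. The main theorem is the following.

**Theorem 2.** *Under Assumptions 1 and 2, let $a^*$ be a $\Lambda$-limit action with $p^*_{a^*}\notin\{q_{a^*}:q\in Q\}$.*

1. *If $\Lambda$ is lenient, $a^*$ is a Berk–Nash equilibrium.*
2. *If $\Lambda$ is demanding, $a^*$ is a maxmin equilibrium.*
3. *If $\Lambda$ is $c$-proportional, $a^*$ is a $c$-robust equilibrium.*

The three parts are the cases $\lambda=0$, $\lambda=\infty$, and $\lambda=\kappa(a^*)/c$ of Proposition 1.

## 4 Cycles

Frequencies may converge even when actions do not. Call $\alpha^*$ a *$\Lambda$-limit frequency* if $\alpha_t\to\alpha^*$ with positive probability under some $\Lambda$-optimal policy. Lanzani's Definition 6 calls $\alpha^*$ a *mixed $c$-robust equilibrium* if a single $\nu$ with $\operatorname{supp}\nu\subseteq Q(\alpha^*)$ satisfies $\operatorname{supp}\alpha^*\subseteq BR^{\kappa(\alpha^*)/c}(\nu)$.

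**Theorem 3.** *Let $\Lambda$ be $c$-proportional and let $\alpha^*$ be a $\Lambda$-limit frequency. For each $a\in\operatorname{supp}\alpha^*$ there is $\nu_a$ with $\operatorname{supp}\nu_a\subseteq Q(\alpha^*)$ and $a\in BR^{\kappa(\alpha^*)/c}(\nu_a)$. If $\alpha^*$ is pure, or $Q(\alpha^*)$ is a singleton, or $|A|=2$, then $\alpha^*$ is a mixed $c$-robust equilibrium.*

Lanzani states the last conclusion without restriction. The final step of his proof assumes that a non-equilibrium $\alpha^*$ has an action in its support that no belief on $Q(\alpha^*)$ justifies. That step can deliver only the version with one belief per action, and the unrestricted statement is false.

**Proposition 2.** *For every $c>0$ there is a problem with three actions, two outcomes, and two structured models, satisfying Assumptions 1 and 2, in which the $c$-proportional rule has a limit frequency that is not a mixed $c$-robust equilibrium.*

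One example serves for this result and for Part 2 of Theorem 1.

**Example 1.** Let $A=\{-1,0,1\}$ and $Y=\{-1,1\}$. The bets $a=\pm1$ pay $ay$, and action $0$ pays $1/8$. The prior is uniform on $Q=\{q^+,q^-\}$, where $q_a^+(1)=3/4$ and $q_a^-(1)=1/4$ for every $a$. Let $N(Q)=\Delta(Y)^A$, so that every $p^*$ with full support is admissible. The *contrarian* process is $p_a^*(1)=1/2-a/4$.

Under the contrarian process, each bet tends to produce evidence against itself. The posterior keeps moving between the two models, and all three actions recur, although no belief makes both bets optimal.

## 5 Discussion

Theorem 2 is proved exactly as Lanzani states it. The hypothesis that no model explains $a^*$ is needed only to send a demanding agent's concern to infinity. Unstructured densities may vanish, as Assumption 2 permits, because the proof never applies a law of large numbers to their logarithms.

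The correction to Theorem 3 does not affect Theorem 2, which concerns pure actions. Nor does it affect Lanzani's monetary policy application, which has two actions. I do not revisit his existence result or his axiomatization.

## A Appendix

### A.1 Proof of the Main Theorem

By Assumption 1(i), each $q_a$ is equivalent to $p_a^*$ and so has support $Y_a$. By continuity, $\tilde q_a\ge b$ everywhere on $Y_a$. Since $\log$ is Lipschitz on $[b,\infty)$, Assumption 2 makes $\{\log\tilde q_a:q\in Q\}$ a totally bounded subset of $C(Y_a)$. Hence $r_a(q)=-\int\log\tilde q_a\,dp_a^*$ is bounded. It is continuous in $q$ by Assumption 1(ii) and bounded convergence.

Let $X$ be a compact metric space, $\rho\in\Delta(X)$, and $f\in C(X)$. Define

$$M_\lambda(f,\rho)=-\frac1\lambda\log\int e^{-\lambda f}d\rho\quad(0<\lambda<\infty),\qquad M_0(f,\rho)=\int f\,d\rho,\qquad M_\infty(f,\rho)=\min_{\operatorname{supp}\rho}f .$$

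Directly from the definition, $|M_\lambda(f,\rho)-M_\lambda(g,\rho)|\le\|f-g\|_\infty$.

**Lemma 1.** *(i) For $0<\lambda<\infty$,*

$$M_\lambda(f,\rho)=\min_{p\in\Delta(X)}\Big(\int f\,dp+\frac{R(p\|\rho)}\lambda\Big),$$

*and the minimum is attained at the probability $\rho^\lambda$ with $d\rho^\lambda/d\rho\propto e^{-\lambda f}$. (ii) The map $\lambda\mapsto M_\lambda(f,\rho)$ is continuous and nonincreasing on $[0,\infty]$.*

**Proof.** Since $\log(d\rho^\lambda/d\rho)=\lambda(M_\lambda-f)$, every $p\ll\rho$ satisfies

$$\int f\,dp+\frac{R(p\|\rho)}\lambda=M_\lambda+\frac{R(p\|\rho^\lambda)}\lambda .$$

Relative entropy is nonnegative, and any other $p$ has $R(p\|\rho)=\infty$. This gives (i), which in turn gives monotonicity on $(0,\infty)$. Continuity there is clear.

As $\lambda\downarrow0$, $M_\lambda$ tends to the derivative of $-\log\int e^{-\lambda f}d\rho$ at zero, which is $M_0$. For $\eta>0$, the set $B=\{f<M_\infty+\eta\}$ has $\rho(B)>0$, and

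$$M_\infty\le M_\lambda\le M_\infty+\eta-\frac{\log\rho(B)}\lambda .$$

Hence $M_\lambda\to M_\infty$ as $\lambda\to\infty$. ∎

**Lemma 2.** *$V(a,\cdot,\cdot)$ is continuous on $\Delta(Q)\times[0,\infty]$ and nonincreasing in $\lambda$.*

**Proof.** By Lemma 1(i) and $\operatorname{supp}q_a=Y_a$,

$$V(a,\nu,\lambda)=\int_Q M_\lambda(u(a,\cdot),q_a)\,d\nu(q)\qquad\text{for all }\lambda\in[0,\infty].$$

The integrand is uniformly bounded. It is continuous in $q$ for $\lambda<\infty$ and constant in $q$ for $\lambda=\infty$, so $V$ is continuous in $\nu$. By Lemma 1(ii) and bounded convergence, $V$ is continuous and nonincreasing in $\lambda$.

Now let $(\nu_n,\lambda_n)\to(\nu,\lambda)$, and let $[\lambda',\lambda'']$ be a neighborhood of $\lambda$ in $[0,\infty]$. Eventually

$$V(a,\nu_n,\lambda'')\le V(a,\nu_n,\lambda_n)\le V(a,\nu_n,\lambda').$$

Let $n\to\infty$ and then shrink the neighborhood. ∎

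**Lemma 3.** *For any policy, any action $a$, and any totally bounded $F\subseteq C(Y_a)$, almost surely*

$$\sup_{f\in F}\Big|\frac1t\sum_{\tau\le t:\ a_\tau=a}\Big(f(y_\tau)-\int f\,dp_a^*\Big)\Big|\to0 .$$

**Proof.** For one $f$, the terms $\mathbb 1_{\{a_\tau=a\}}\big(f(y_\tau)-\int f\,dp_a^*\big)$ are uniformly bounded martingale differences. Averages of such terms tend to zero almost surely, by the strong law for martingales. Applying this to a finite $\eta$-net of $F$ bounds the limit superior of the supremum by $2\eta$. Take $\eta=1,\frac12,\frac13,\dots$ ∎

**Proof of Proposition 1.** Apply Lemma 3, for each $a$, to $\{\log\tilde q_a:q\in Q\}$ and to $\{\tilde p_a:p\in N(Q)\}$. Fix a path on which these limits hold and on which, for every $t$, $y_t\in Y_{a_t}$ and $q\mapsto\tilde q_{a_t}(y_t)$ is continuous. Almost every path qualifies. Put

$$L_t(q)=-\frac1t\sum_{\tau\le t}\log\tilde q_{a_\tau}(y_\tau).$$

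Then $\|L_t-K_{\alpha_t}\|_\infty\to0$, so $e_t:=\|L_t-K_\alpha\|_\infty\to0$ along $T$.

*Part 1.* By the definition of $\ell_t$,

$$0\le\ell_t-\min_QL_t=\sup_{p\in N(Q)}\frac1t\sum_{\tau\le t}\log\tilde p_{a_\tau}(y_\tau)\le\sup_{p\in N(Q)}\frac1t\sum_{\tau\le t}\big(\tilde p_{a_\tau}(y_\tau)-1\big).$$

The first inequality holds because $p^*\in N(Q)$, and the second is $\log x\le x-1$. The right side tends to zero because $\int\tilde p_a\,dp_a^*=1$. Since $|\min_QL_t-\kappa(\alpha)|\le e_t$, Part 1 follows.

*Part 2.* Thin $T$ so that $\mu_t\to\nu$ along it. Bayes rule reads $d\mu_t/d\mu\propto e^{-tL_t}$, so $\mu_t$ is the minimizer in Lemma 1(i) for $(f,\rho,\lambda)=(L_t,\mu,t)$. Dropping the nonnegative entropy term gives $\int L_t\,d\mu_t\le M_t(L_t,\mu)$. Therefore

$$\int K_\alpha\,d\mu_t\le M_t(K_\alpha,\mu)+2e_t .$$

By Lemma 1(ii) and $\operatorname{supp}\mu=Q$, the limit along $T$ is $\int K_\alpha\,d\nu\le\kappa(\alpha)$. So $\nu$ is carried by the closed set $Q(\alpha)$.

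Finally, $V(a,\mu_t,\Lambda(h_t))\ge V(a',\mu_t,\Lambda(h_t))$ for every $t\in T$ and $a'\in A$. By Lemma 2 this passes to the limit, so $a\in BR^\lambda(\nu)$. ∎

**Proof of Theorem 2.** Eventual play of $a^*$ has positive probability, so it occurs on some path where Proposition 1 holds. On that path $\alpha_t\to a^*$, and hence $\ell_t\to\kappa(a^*)$. This limit is finite. It is positive because the minimum of $r_{a^*}$ is attained and no $q_{a^*}$ equals $p^*_{a^*}$.

Thus $\Lambda(h_t)$ tends to $\lambda=0$, $\infty$, or $\kappa(a^*)/c$ in the three respective cases. Proposition 1 gives $a^*\in BR^\lambda(\nu)$ for some $\nu$ with $\operatorname{supp}\nu\subseteq Q(a^*)$. This proves Parts 1 and 3.

For Part 2, note that $p\in C$ exactly when $p_a\ll p_a^*$ for all $a$. Each such $p_a$ is carried by $Y_a$, and one may take $p_a$ to be $p_a^*$ conditioned on any open neighborhood of a point of $Y_a$. Hence

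$$\inf_{p\in C}\mathbb E_{p_a}[u(a,y)]=\min_{y\in Y_a}u(a,y)=V(a,\nu,\infty),$$

so $BR^\infty(\nu)$ is the set of maxmin equilibria. ∎

### A.2 Remaining Proofs

**Proof of Theorem 1, Part 1.** Fix an admissible $p^*$ and a $\Lambda$-optimal policy. Fix a path on which Proposition 1 holds and Lemma 3 holds for each $F=\{u(a,\cdot)\}$. Put $\beta_a=\limsup_t\alpha_t(a)$. Then, for every $g\in\mathbb R$,

$$U=\liminf_t\sum_a\alpha_t(a)\bar u_a\ \ge\ g-\sum_a\beta_a\,(g-\bar u_a)^+ .\tag{2}$$

Suppose $\beta_a>0$. The frequency of $a$ rises only when $a$ is played, and by vanishing steps. So $\alpha_t(a)\to\beta_a$ along some infinite set of dates with $a_{t+1}=a$. Thin this set so that $\alpha_t\to\alpha$. With $\lambda=\kappa(\alpha)/c$, Proposition 1 gives a belief $\nu$ such that

$$a\in BR^\lambda(\nu),\qquad \beta_a\,r_a(q)\le K_\alpha(q)=\kappa(\alpha)=c\lambda\quad\text{for all }q\in\operatorname{supp}\nu .\tag{3}$$

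*Safety.* Some action pays at least $m$ at every outcome, so $V(a,\nu,\lambda)\ge m$. If $\lambda>0$, choosing $p_a=p_a^*$ in (1) and using (3) gives

$$m\le\bar u_a+\frac1\lambda\int r_a\,d\nu\le\bar u_a+\frac c{\beta_a}.$$

If $\lambda=0$, then (3) forces $q_a=p_a^*$ on $\operatorname{supp}\nu$, so $m\le V(a,\nu,0)=\bar u_a$. Thus $\beta_a(m-\bar u_a)^+\le c$ for every $a$, and (2) yields $U\ge m-|A|c$.

*Self-confirmation.* By Lemma 2 and compactness, there is $\bar\lambda>0$ such that

$$V(a',\nu',0)-V(a',\nu',\lambda')\le\varepsilon\qquad\text{for all }a',\ \nu',\text{ and }\lambda'\le\bar\lambda .$$

This $\bar\lambda$ does not depend on $p^*$, because $V$ at finite concerns does not. Let $D=\max u-\min u$ and

$$\delta=\min\Big\{c\bar\lambda,\ \frac{\varepsilon^2}{|A|(D+\varepsilon)}\Big\}.$$

Suppose $\min_q\max_ar_a(q)<\delta$, so that $\kappa<\delta$ everywhere. If $\beta_a\ge\delta/\varepsilon$, then (3) gives $\lambda<\bar\lambda$ and $r_a\le\varepsilon$ on $\operatorname{supp}\nu$. Moreover, for every $a'$,

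$$V(a,\nu,0)\ge V(a,\nu,\lambda)\ge V(a',\nu,\lambda)\ge V(a',\nu,0)-\varepsilon .$$

So $a\in SCE_\varepsilon(p^*)$. At least one action has $\beta_a\ge1/|A|\ge\delta/\varepsilon$, so $G_\varepsilon(p^*)$ is well defined. Every action with $\bar u_a<G_\varepsilon(p^*)$ has $\beta_a<\delta/\varepsilon$. By (2),

$$U\ge G_\varepsilon(p^*)-|A|D\delta/\varepsilon\ge G_\varepsilon(p^*)-\varepsilon .\qquad∎$$

**Proof of Theorem 1, Part 2.** Consider Example 1, and let $z_t=y_1+\dots+y_t$. The posterior odds of $q^+$ are $3^{z_t}$, so a bet $a=\pm1$ has

$$V(a,\mu_t,0)=\frac a2\cdot\frac{3^{z_t}-1}{3^{z_t}+1}.$$

At $\lambda=0$, the unique best reply is therefore $\operatorname{sign}z_t$ (with $\operatorname{sign}0=0$), by a margin of at least $1/8$. By Lemma 2 and compactness, there is $\lambda_0>0$ with

$$BR^\lambda(\mu_t)=\{\operatorname{sign}z_t\}\qquad\text{at every history, for all }\lambda\le\lambda_0 .\tag{4}$$

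Also $0\le\ell_t\le\log4$, because both models give each outcome probability at least $1/4$.

Let $\Lambda$ be lenient and $p^*$ contrarian. Then $\Lambda(h_t)\to0$, so eventually $a_{t+1}=\operatorname{sign}z_t$. Since $z_t\ne0$ for odd $t$, the agent asymptotically bets at least half the time. Each bet has expected payoff $-1/2$, so by Lemma 3, $U\le-3/16$ almost surely. As $m=1/8$, safety fails.

Let $\Lambda$ be demanding and $\delta>0$. Set $p_a^*(1)=3/4+\eta$ for all $a$, with $\eta>0$ so small that

$$0<r_a(q^+)<\min\{\delta,\tfrac1{20}\}\quad\text{and}\quad r_a(q^-)>\tfrac1{20}.$$

This is possible because $r_a(q^-)\to\frac12\log3$ as $\eta\to0$. Then $SCE_{1/20}(p^*)=\{1\}$ and $G_{1/20}(p^*)>1/2$.

Here $\kappa$ is a positive constant. By Proposition 1 and compactness of $\Delta(A)$, almost surely $\ell_t$ tends to this constant, so $\Lambda(h_t)\to\infty$. By the same proposition, every action played infinitely often lies in $BR^\infty=\{0\}$. Hence $U=1/8<G_{1/20}(p^*)-\frac1{20}$. ∎

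**Proof of Theorem 3.** Take a path on which $\alpha_t\to\alpha^*$ and Proposition 1 holds. On it, $\Lambda(h_t)\to\lambda=\kappa(\alpha^*)/c$. For $a\in\operatorname{supp}\alpha^*$, the set $T=\{t:a_{t+1}=a\}$ is infinite, so Proposition 1 provides $\nu_a$.

If $\alpha^*$ is pure or $Q(\alpha^*)$ is a singleton, only one belief is involved. If $A=\{a,a'\}=\operatorname{supp}\alpha^*$, consider the affine map $\nu\mapsto V(a,\nu,\lambda)-V(a',\nu,\lambda)$. It is nonnegative at $\nu_a$ and nonpositive at $\nu_{a'}$. It therefore vanishes at some mixture of the two, and this mixture justifies both actions. ∎

**Proof of Proposition 2.** Take Example 1 with the contrarian process. Since $M_\lambda(kf,\rho)=kM_{k\lambda}(f,\rho)$ for $k>0$, multiplying $u$ by $k$ has the same effect as replacing $c$ by $c/k$. It thus suffices to treat $c\ge(\log4)/\lambda_0$.

In that case $\Lambda(h_t)\le\lambda_0$ for all $t\ge1$. At $t=0$, both bets are worth at most $0$ under any concern. By (4), the unique $\Lambda$-optimal policy is $a_{t+1}=\operatorname{sign}z_t$.

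So $z_t$ is an irreducible Markov chain on $\mathbb Z$. From $0$ it moves to $\pm1$ with equal probability. From any other state it steps toward $0$ with probability $3/4$ and away from $0$ otherwise. Detailed balance holds for the probability

$$\pi(0)=\tfrac13,\qquad\pi(z)=2\cdot3^{-|z|-1}\quad(z\ne0),$$

which gives mass $1/3$ to each sign. An irreducible countable chain with a stationary probability $\pi$ almost surely spends a limiting fraction $\pi(E)$ of its time in any set $E$ (Norris, 1997, Theorems 1.7.7 and 1.10.2). Hence $\alpha_t\to(\frac13,\frac13,\frac13)$ almost surely.

However, for every $\nu$ and $\lambda$,

$$V(1,\nu,\lambda)+V(-1,\nu,\lambda)\le V(1,\nu,0)+V(-1,\nu,0)=0<2\,V(0,\nu,\lambda).$$

The two bets are thus never best replies together, and the limit is not a mixed $c$-robust equilibrium. ∎
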